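\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pmin}{\pi_{\min}}

\title{Weak to strong generalization in polynomial time\\ from a dimension-free number of weak labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Somerstep et al.\ showed that, under latent concept shift, weak training and label refinement are inconsistent, while an idealized deconvolution procedure is consistent. They asked for a method that is both consistent and tractable. We give one for their mixture of linear regressions, with Gaussian queries. With $K$ concepts and matching margin $\gamma$, it runs in polynomial time and reaches error $\epsilon$ from $K^{O(1/\gamma)}/\epsilon^2$ weak target labels, whatever the dimension. It needs no linear independence of the experts, no lower bound on the target weights and no knowledge of the noise laws. The dependence on the dimension and on both sample sizes is minimax optimal, and the exponent of $K$ is optimal up to a factor $O(\log(1/\gamma))$. We also extend the irreducible error of refinement to every rule that reads a bounded number of weak labels.
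\end{abstract}

\section{Introduction}

Weak to strong generalization asks whether a capable model can be aligned by a less capable teacher without inheriting the teacher's mistakes \citep{burns}. One approach trains the strong model on the weak labels. Another first lets the strong model refine them \citep{som25a,yang}. \citet{som25b} compare the two under \emph{latent concept shift}. There, the strong model is a mixture of $K$ experts, and alignment changes only the mixture weights. The teacher has the correct weights but the wrong experts, and its experts drift between the source and the target.

Their main theorem says that both approaches are inconsistent, and that a deconvolution procedure using both data sources is consistent. That procedure fits a mixture by maximum likelihood in each domain and then matches the components. It has three costs. No polynomial-time implementation is known, and the authors leave the design of a tractable consistent method open. Its rate, $\min\{n_P,n_{Q'}\}^{-\alpha/2}$ for $n_P$ source and $n_{Q'}$ weak target records, is inherited from an assumed rate for the likelihood step; the value quoted for regression is $\alpha=1/4$, with unspecified dependence on $K$ and on the dimension $d$. Finally, its guarantee passes through estimates of the teacher's experts, so the number of weak labels must grow with $d$.

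We remove these costs for linear experts. Let $\gamma$ be the margin in the matching assumption of \citet{som25b}. Informally, our results are as follows.

\begin{theorem}\label{thm:informal}
Under latent concept shift, the following hold.
\begin{enumerate}
\item With analytic experts and arbitrary gates, every refinement rule that reads a bounded number of weak labels is biased for almost every teacher, at all target distributions but one.
\item Take linear experts, Gaussian queries, constant gates, a bounded noise level and source weights at least $K^{-O(1)}$. Then a polynomial-time algorithm estimates the target function with error
\[
K^{O(1/\gamma)}\Big(\sqrt{d/n_P}+\sqrt{1/n_{Q'}}\Big).
\]
\item In that setting, for small $\gamma$, $K\ge1/\gamma$ and $d\ge\log K$, every estimator needs $\Omega(d/\epsilon^2)$ source records and $K^{\Omega(1/(\gamma\log(1/\gamma)))}/\epsilon^2$ weak target labels to reach error $\epsilon$.
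\end{enumerate}
\end{theorem}

The formal statements are Proposition \ref{prop:refine} and Theorems \ref{thm:upper} and \ref{thm:lower}. The algorithm never estimates the teacher's target experts. It reads each target weight from a spectral projector of a small moment matrix. Parts 2 and 3 concern the regression example of \citet{som25b}; we do not give an efficient algorithm for their gated or hidden Markov models.

\subsection{Related work}

\paragraph{Transfer Learning:} Methods for label shift \citep{lipton} and for latent shift with proxies \citep{alab,rahim} rely on the law of the proxy given the class being the same in all domains. Here that law drifts. \citet{rako} allow drift by fitting a target mixture and matching its components by optimal transport, which again requires learning that mixture.

\paragraph{Weak to Strong Generalization:} The closest work is \citet{som25b}. Earlier, \citet{som25a} proved that refinement with long prompts succeeds when the experts are orthonormal and the target is a single concept. We allow any target weights and any experts that satisfy the margin condition. The recent analyses of \citet{awano} and \citet{yao} explain gains from training on weak labels in other models of pre-training.

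\paragraph{Mixtures of regressions:} For fixed $K$ and $d$, known noise and positive weights, the $n^{-1/2}$ rate of maximum likelihood is classical. The difficulty lies in growing $K$ and $d$. Low-order tensor methods need linearly independent experts \citep{yi}, and the EM guarantee of \citet{kwon} needs a warm start and a signal-to-noise ratio that grows with $K$. For general separated experts and small noise, \citet{cls} and \citet{dk20} recover the parameters in subexponential and quasi-polynomial time in $K$. \citet{dk25} obtain polynomial time for density estimation with Gaussian noise. Any of these, applied to the weak target data, uses a number of labels that grows with $d$.

Several of our tools are borrowed. The level-by-level compression of tensor powers, and the use of the span of the experts' tensor powers to keep norms small, are due to \citet{liuli}. \citet{dk25} extended this technique to regression through Hermite moments. Diagonalizing along a random direction is standard \citep{ahk}. Our weight estimator is a regularized relative of Gaussian quadrature \citep{golub}, and our lower bound uses moment matching, as in \citet{regev} and \citet{wuyang}. The main new step is Proposition \ref{prop:weights}. It shows that the error in the weights is linear in the error in the moments, even when weights vanish and the moment matrix is singular.

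\section{Set Up: Latent concept transfer with linear experts}

In the framework of \citet{som25b}, a query $X$ has the same law in the source $P$ and in the target $Q$. A hidden concept $k\in[K]$ generates a strong label $Y$ and a weak label $Y'$. In the target,
\begin{equation}\label{eq:general}
q(k|x)\propto\pi^q_k\,g(x|\eta_k),\qquad q(y|x,k)=\varphi(y;x,\theta_k),\qquad q(y'|x,k)=\varphi(y';x,b_k).
\end{equation}
The source has the same form, with weights $\pi^p$ and weak experts $a_k$ in place of $\pi^q$ and $b_k$. In their notation, $a_k=\theta_k^{w_p}$ and $b_k=\theta_k^{w_q}$.

\paragraph{Goal:} Estimate $q(x)=\E_Q[Y|X=x]$ from $n_P$ independent records $(X,Y,Y')\sim P$ and $n_{Q'}$ independent records $(X,Y')\sim Q$.

\medskip
Except in Proposition \ref{prop:refine}, we work under the next two assumptions. We write $|\cdot|$ for the Euclidean norm.

\begin{assumption}[linear experts]\label{ass:model}
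The query $X\sim\cN(0,I_d)$ is independent of the concept, and $K\ge2$. Given the concept $k$,
\[
Y=\theta_k^\top X+\varepsilon,\qquad Y'=a_k^\top X+\varepsilon'\ \text{ under }P,\qquad Y'=b_k^\top X+\varepsilon''\ \text{ under }Q,
\]
where $|\theta_k|,|a_k|,|b_k|\le1$. Given $k$, the noises are jointly independent of $X$, the noise $\varepsilon$ is centered, and each noise has $L^m$ norm at most $\sigma\sqrt m$ for all $m\ge1$, where $\sigma\ge1$. All source weights are at least $\pmin>0$.
\end{assumption}

The noise laws are unknown and may depend on the concept. The weak noise may be biased and may change between the domains. The target weights are arbitrary. The target function is $q(x)=\sum_k\pi_k^q\theta_k^\top x$. Since the gates are constant, the queries alone say nothing about $\pi^q$.

\begin{assumption}[matching margin]\label{ass:margin}
For some $\gamma\in(0,1]$ and all $j\ne k$, we have $|b_k-a_j|\ge|b_k-a_k|+\gamma$.
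\end{assumption}

The learner is given $K$ and the bounds $\gamma,\sigma,\pmin$.

\begin{example}
The permutation assumption of \citet{som25b} requires $|b_k-a_k|^2<c$ and $|b_k-a_j|^2>c+\Delta$ for $j\ne k$. It implies Assumption \ref{ass:margin} with $\gamma=\min\{1,\sqrt{c+\Delta}-\sqrt c\}$. The drift $|b_k-a_k|$ may be much larger than $\gamma$, and $K$ may be much larger than $d$.
\end{example}

\begin{example}
If the source has no weak labels, set $Y'=Y$ under $P$. Then $a_k=\theta_k$, and our results apply whenever each weak expert is closest, with margin $\gamma$, to its own strong expert.
\end{example}

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute. We set
\[
r=2\lceil 4\log(4K)/\gamma\rceil,\qquad \Lambda=(2\sigma)^r\le K^{27\log(2\sigma)/\gamma}.
\]
Each of $K$, $r$, $1/\gamma$, $\sigma$ and $2^r$ is at most $\Lambda$.

\section{Strategies for weak to strong generalization}

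\subsection{Label refinement with bounded context}

\citet{som25b} exhibit an irreducible error for two refinement rules based on Bayesian updating. No other rule with a bounded context avoids it, even with full knowledge of the source.

\begin{proposition}\label{prop:refine}
Consider the general model \eqref{eq:general} and fix the source. Suppose that $b\mapsto\varphi(\cdot\,;\cdot,b)$ is real analytic from an open connected set $\Omega\subset\R^d$ into $L^1(P_X\otimes dy')$. Take any randomized rule that maps $m<\infty$ independent weak target records to a pair $(X,\hat Y)$. There is a law $R$ with the following property. For every $\pi^q$ with $Q_{X,Y}\ne R$, the law of $(X,\hat Y)$ differs from $Q_{X,Y}$ for Lebesgue-almost every $(b_1,\dots,b_K)\in\Omega^K$.
\end{proposition}

One exceptional law is unavoidable, since a rule may ignore its input. Linear experts with Gaussian queries and $\cN(0,\sigma^2)$ noise satisfy the hypothesis, because the density extends holomorphically into $L^1$ on $|\operatorname{Im}b|<\sigma$.

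\begin{example}[Long prompts]
Letting $m$ grow does not repair in-context refinement. Take $\cN(0,\sigma^2)$ noise, and let the base model treat the prompt as $m$ independent draws from one source concept. The average log likelihood of concept $k$ tends to a constant minus $|a_k-\sum_j\pi_j^qb_j|^2/(2\sigma^2)$. If this has a unique maximizer, the posterior concentrates on it. The refined labels then come from a single expert, even when the target is a proper mixture.
\end{example}

\subsection{Weak to strong generalization through spectral reweighting}

Write a real polynomial as $F=\sum_jF_j$, where $F_j(v)=\langle T_j,v^{\otimes j}\rangle$ and $T_j$ is a symmetric tensor. Define $\|F\|=\sum_j\|T_j\|_{\rm F}$, the sum of the Frobenius norms. Symmetrizing a tensor does not increase its norm. Hence $\|FF'\|\le\|F\|\|F'\|$. Also $|F(v)|\le\|F\|$ when $|v|\le1$.

Consider records $(X,U)$, where $U=\beta_k^\top X+\text{noise}$ with probability $\pi_k$, and the experts and noises obey the bounds of Assumption \ref{ass:model}. Fix a matrix $V$ with orthonormal rows and put
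\[
v_k=V\beta_k,\qquad \cL(F)=\sum_k\pi_kF(v_k).
\]
For each record draw an independent $G\sim\cN(0,I_d)$, and form the complex vector $\zeta=U\cdot V(X+iG)$. We estimate $\cL(F)$ by
\begin{equation}\label{eq:Lhat}
\hat\cL(F)=\text{the average over a batch of records of }\ \operatorname{Re}\sum_jF_j(\zeta)/j!\,.
\end{equation}
Both $\cL$ and $\hat\cL$ act entrywise on vectors and matrices of polynomials.

\paragraph{Features.} We need polynomials of degree $r$, and there are too many monomials to estimate. Following \citet{liuli}, we keep at most $K$ polynomials of each degree. Let $V$ have at most $K$ rows, and set $f_0=1$. For $j=1,\dots,r$, set $\bar f_j(v)=v\otimes f_{j-1}(v)$ and compute $\hat\cL(\bar f_j\bar f_j^\top)$ on a fresh batch. Let the rows of $E_j$ be orthonormal eigenvectors for its $K$ largest eigenvalues, or for all of them if there are fewer. Set $f_j=E_j\bar f_j$. The feature vector $f=(f_0,\dots,f_r)$ has at most $1+rK$ coordinates. Let $e_0$ be the coordinate vector of $f_0$.

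\paragraph{Separating polynomials.} Given estimates $\hat a_k$ of the source weak experts, let the rows of $V$ be an orthonormal basis of their span. Define
\begin{equation}\label{eq:psi}
h_{kj}(V\beta)=\frac{|\beta-\hat a_k|^2-|\beta-\hat a_j|^2}{2|\hat a_j-\hat a_k|},\qquad \psi_k=\sum_{j\ne k}\Big(1+\frac{h_{kj}}2\Big)^r .
\end{equation}
The first expression is affine in $\beta$ and depends only on $V\beta$. The margin makes $\psi_k$ at most $1/4$ at $Vb_k$ and at least $1$ at every other $Vb_j$. So $\pi_k^q=\cL(\chi(\psi_k))$, where $\chi(t)=\mathbf 1\{t\le1/2\}$.

A polynomial approximation of $\chi$ would need a degree that grows with the accuracy, and the variance bound for \eqref{eq:Lhat} is exponential in the degree. We keep the degree fixed and apply $\chi$ to a matrix that represents multiplication by $\psi_k$.

\begin{algorithm}[H]
\caption{Spectral Reweighting}\label{alg}
\begin{algorithmic}[1]
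\Require Source records, weak target records, $\eta=\Lambda^{C_0}/\sqrt{n_{Q'}}$ for a large absolute constant $C_0$
\State Compute $(\hat a_k,\hat\theta_k)_{k\le K}$ from the source records (Proposition \ref{prop:source}). Form $V$ and $\psi_1,\dots,\psi_K$.
\State Split the weak target records into $r+1$ equal batches, with $U=Y'$. Build $f$ from the first $r$.
\State On the last batch compute $\tilde M=\hat\cL(ff^\top)+2\eta I$ and $A_k=\tilde M^{-1/2}\hat\cL(\psi_kff^\top)\tilde M^{-1/2}$.
\State Set $\tilde\pi_k=e_0^\top\tilde M^{1/2}\chi(A_k)\tilde M^{1/2}e_0$. Let $\hat\pi$ be the Euclidean projection of $\tilde\pi$ on the simplex.
\State Return $\hat q(x)=\sum_k\hat\pi_k\hat\theta_k^\top x$, or $0$ if some step is undefined.
\end{algorithmic}
\end{algorithm}

\section{Estimation under latent concept shift and weak supervision}

Three lemmas show that degree $r$ suffices and costs only a factor $\Lambda^{O(1)}$. None of the bounds involves the dimension. All proofs are in Appendix \ref{app}.

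\begin{lemma}[moments]\label{lem:moments}
For a fixed polynomial $F$ and a batch of size $n$, the estimator $\hat\cL(F)$ is unbiased for $\cL(F)$. Its standard deviation is at most $(22\sigma)^{\deg F}\|F\|/\sqrt n$.
\end{lemma}

\begin{lemma}[interpolation]\label{lem:interp}
Let $v_1,\dots,v_K$ lie in a Euclidean unit ball, with pairwise distances at least $\gamma/2$. There are polynomials $\ell_1,\dots,\ell_K$ of degree at most $r$ with
\[
\ell_k(v_j)=\mathbf 1\{j=k\},\qquad \textstyle\sum_k\ell_k\equiv1,\qquad \|\ell_k\|\le W:=2K^{3/2}3^r .
\]
\end{lemma}

\begin{lemma}[features]\label{lem:features}
Every coordinate of $f_j$ and $\bar f_j$ has norm at most $1$. Suppose that each matrix $\hat\cL(\bar f_j\bar f_j^\top)$ is within $\eta$ of $\cL(\bar f_j\bar f_j^\top)$ in operator norm. Then there is a linear map $F\mapsto c(F)$ on polynomials of degree at most $r$ such that $c(1)=e_0$, $|c(F)|\le\|F\|$, and
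\[
\pi_k\big(c(F)^\top f(v_k)-F(v_k)\big)^2\le2r\eta\|F\|^2\qquad\text{for every }k.
\]
\end{lemma}

\subsection{Convergence rate of Algorithm \ref{alg}}

Running times count arithmetic operations, Gaussian draws, elementary function evaluations and symmetric eigendecompositions of polynomial size. We begin with the source, where the strong experts need not be separated or even distinct.

\begin{proposition}\label{prop:source}
If $n_P\ge d(\Lambda/\pmin)^{C}$, one can compute $\hat a_k,\hat\theta_k$ in the unit ball, in time $n_P\operatorname{poly}(K,d,1/\gamma)$, with the following guarantee. With probability at least $0.92$, after one relabeling of the concepts and for all $k$,
\[
|\hat a_k-a_k|\le\gamma/8,\qquad |\hat\theta_k-\theta_k|\le(\Lambda/\pmin)^{O(1)}\sqrt{d/n_P}.
\]
\end{proposition}

In the target, the features are accurate only to order $\sqrt\eta$, and $\tilde M^{-1/2}$ can have norm of order $\eta^{-1/2}$. The weights are nevertheless accurate to order $\eta$.

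\begin{proposition}\label{prop:weights}
Fix $\hat a_k$ in the unit ball with $|\hat a_k-a_k|\le\gamma/8$, and let $n_{Q'}>r$. For every $\pi^q$, with probability at least $0.99$,
\[
\|\hat\pi-\pi^q\|_1\le\Lambda^{O(1)}/\sqrt{n_{Q'}}.
\]
\end{proposition}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:model} and \ref{ass:margin}, Algorithm \ref{alg} runs in time $(n_P+n_{Q'})\operatorname{poly}(K,d,1/\gamma)$. For all sample sizes, with probability at least $0.9$,
\[
\|\hat q-q\|_{2,Q}\le K^{C\log(2\sigma)/\gamma}\left(\pmin^{-C}\sqrt{\frac d{n_P}}+\frac1{\sqrt{n_{Q'}}}\right).
\]
\end{theorem}

\begin{example}[Token responses]
Proposition \ref{prop:weights} uses the regression model only through Lemma \ref{lem:moments}. Suppose instead that a weak response has at least $3r$ tokens, independent given the concept, whose embeddings $z_1,z_2,\dots$ lie in the unit ball and have mean $b_k$. Then $\sum_j\langle T_j,Vz_1\otimes\cdots\otimes Vz_j\rangle$ is unbiased for $\cL(F)$ and bounded by $\|F\|$. The proposition holds with this statistic in place of \eqref{eq:Lhat}.
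\end{example}

\subsection{Optimality of Algorithm \ref{alg}}

\citet{som25b} observe that neither data source suffices alone. The next theorem says how much of each is needed.

\begin{theorem}\label{thm:lower}
Let $\gamma\le1/50$, $K\ge1/\gamma$, $d\ge\log K$, $\sigma\ge1$ and $\pmin\le1/K$. For every estimator $\hat q$ and all sample sizes, there is an instance of Assumptions \ref{ass:model} and \ref{ass:margin} with $\cN(0,\sigma^2)$ noises on which, with probability at least $1/4$,
\[
\|\hat q-q\|_{2,Q}\ge c\min\left\{1,\ \sigma\sqrt{\frac d{\pmin n_P}}+\frac{K^{c\log(2\sigma)/(\gamma\log(1/\gamma))}}{\sqrt{n_{Q'}}}\right\}.
\]
\end{theorem}

The exponents of $K$ in the two theorems depend on the noise level in the same way, and they differ by a factor $O(\log(1/\gamma))$. In particular, no estimator has a weak sample complexity that is polynomial in $K$ and $1/\gamma$ jointly, whatever its running time.

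\section{Conclusion}

For linear experts and a fixed matching margin, consistent weak to strong generalization is possible in polynomial time. The dimension affects only the number of source records. The teacher supplies $\operatorname{poly}(K)/\epsilon^2$ labels, and its target experts are never learned. We have not closed the $\log(1/\gamma)$ gap or optimized the dependence on $\pmin$. The constants are large, and we make no empirical claim about language models. Efficient methods for non-Gaussian queries, query-dependent gates and hidden Markov experts with drift are not covered here.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:refine}]
Fix $b^\circ\in\Omega$. When $b_1=\dots=b_K=b^\circ$, the law of a weak record does not depend on $\pi^q$. Let $R$ be the output law in this case.

Now fix $\pi^q$ and an event $B$ with $Q_{X,Y}(B)\ne R(B)$. The gates $q(k|x)$ are bounded, so the joint density of the $m$ records is an $L^1$-valued analytic function of $(b_1,\dots,b_K)$. The probability that $(X,\hat Y)\in B$ is a bounded linear functional of this density. Hence $\Pr\{(X,\hat Y)\in B\}-Q_{X,Y}(B)$ is real analytic on the connected set $\Omega^K$. It is nonzero at $(b^\circ,\dots,b^\circ)$, so its zero set is Lebesgue null.
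\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Condition on the concept, with expert $\beta$. For $t\in\R^d$, a Gaussian change of measure gives
\[
\E\big[U^je^{t^\top(X+iG)}\big]=\E\big[U^je^{t^\top X-|t|^2/2}\big]=\E(U+\beta^\top t)^j .
\]
Comparing the terms of degree $j$ in $t$ gives $\E[U^j(X+iG)^{\otimes j}]/j!=\beta^{\otimes j}$. Thus $\E F_j(\zeta)/j!=F_j(V\beta)$.

The coordinates of $Z=V(X+iG)$ are independent circular complex Gaussians. The monomials $Z^\alpha$ are therefore orthogonal, with $\E|Z^\alpha|^2=2^{|\alpha|}\alpha!$. It follows that $\E|F_j(Z)|^2=2^jj!\|F_j\|^2$. Applying this identity to $F_j^2$ gives $\E|F_j(Z)|^4\le4^j(2j)!\|F_j\|^4$. Also, $U$ has $L^{4j}$ norm at most $4\sigma\sqrt j$. By Cauchy--Schwarz, for $j\ge1$,
\[
\big(\E|U^jF_j(Z)/j!|^2\big)^{1/2}\le(4\sigma\sqrt j)^j(2\sqrt j)^j(e/j)^j\|F_j\|\le(22\sigma)^j\|F_j\| .
\]
Sum over $j$ by the triangle inequality, and then average over the concept and the batch.
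\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
Put $\delta=\gamma/2$ and $m=r/2$, and let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$. Define
\[
B_k(v)=\frac{\mathrm{Ch}_m\big(1+(\delta^2-|v-v_k|^2)/2\big)}{\mathrm{Ch}_m(1+\delta^2/2)} .
\]
The denominator is at least $\frac12(1+\delta)^m\ge\frac12e^{r\gamma/8}\ge2K$. At $v=v_j$ with $j\neq k$, the argument in the numerator lies in $[-1,1]$. So $B_k(v_k)=1$, and $|B_k(v_j)|\le1/(2K)$ for $j\ne k$.

That argument is an affine function of $v_k^\top v$ and $|v|^2$ whose coefficients have absolute sum at most $3$. The recursion $\mathrm{Ch}_{m+1}(t)=2t\,\mathrm{Ch}_m(t)-\mathrm{Ch}_{m-1}(t)$ then gives
\[
B_k(v)=\sum_{s+l\le m}c_{sl}\,(v_k^\top v)^s|v|^{2l},\qquad \sum|c_{sl}|\le7^m\le3^r .
\]
Let $\Pi_l$ be the orthogonal projector on the span of $v_1^{\otimes l},\dots,v_K^{\otimes l}$. The polynomial $|\Pi_lv^{\otimes l}|^2$ equals $|v|^{2l}$ at every $v_j$, and its norm is at most $\|\Pi_l\|_{\rm F}\le\sqrt K$. Substitute it for $|v|^{2l}$. This gives a polynomial $\tilde B_k$ of degree at most $r$ and norm at most $\sqrt K3^r$, with the same values as $B_k$ at the $v_j$.

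The matrix $(\tilde B_k(v_j))_{k,j}$ has unit diagonal and off-diagonal absolute row sums at most $1/2$. Its inverse $N$ has absolute row sums at most $2$. So $\ell_k=\sum_lN_{kl}\tilde B_l$ has the required values and norm at most $2\sqrt K3^r$. Finally, replace $\ell_1$ by $1-\sum_{k>1}\ell_k$.
\end{proof}

We use the following fact twice. Let $S=\sum_{k\le K}w_kx_kx_k^\top$ with $w_k\ge0$, and let $\hat S$ be symmetric with $\|\hat S-S\|_{\rm op}\le\eta$. If $\Pi$ projects on the top $K$ eigenvectors of $\hat S$, then
\begin{equation}\label{eq:pca}
w_k|(I-\Pi)x_k|^2\le2\eta\qquad\text{for every }k.
\end{equation}
Indeed, $S$ has rank at most $K$, so the remaining eigenvalues of $\hat S$ are at most $\eta$. For a unit vector $u$ in the range of $I-\Pi$, this gives $w_k(u^\top x_k)^2\le u^\top Su\le2\eta$.

\begin{proof}[Proof of Lemma \ref{lem:features}]
We have $f_j(v)=R_jv^{\otimes j}$, where $R_0=1$ and $R_j=E_j(I\otimes R_{j-1})$. Both $R_j$ and $I\otimes R_{j-1}$ have orthonormal rows, which proves the first claim.

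Let $D_j(v)=|v|^{2j}-|f_j(v)|^2$. This is the squared distance from $v^{\otimes j}$ to the row space of $R_j$. It satisfies
\[
D_j(v)=|v|^2D_{j-1}(v)+|\bar f_j(v)|^2-|f_j(v)|^2 .
\]
By \eqref{eq:pca}, $\pi_k(|\bar f_j(v_k)|^2-|f_j(v_k)|^2)\le2\eta$. Hence $\pi_kD_j(v_k)\le2j\eta$. Take $c(F)=(R_jT_j)_{j\le r}$. Then $c(1)=e_0$, $|c(F)|\le\|F\|$, and
$|c(F)^\top f(v)-F(v)|\le\sum_j\|T_j\|_{\rm F}\sqrt{D_j(v)}$.
\end{proof}

\paragraph{The moment event.} In the next two proofs, $n$ records are split into at most $r+3$ equal batches. The moment matrices built from $\bar f_j$ and $f$ have $\Lambda^{O(1)}$ entries in total. Each entry is $\hat\cL(F)$ for a polynomial of degree at most $3r$ and norm $\Lambda^{O(1)}$, fixed before its batch is read. By Lemma \ref{lem:moments}, the sum of all squared errors has expectation at most $\Lambda^{O(1)}/n$. Take $C_0$ large and apply Markov's inequality. With probability at least $0.99$, all these matrices have error at most $\eta=\Lambda^{C_0}/\sqrt n$ in operator norm. We call this the \emph{moment event}.

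\begin{proof}[Proof of Proposition \ref{prop:source}]
Write $n=n_P$, and let $\Gamma$ denote a factor $(\Lambda/\pmin)^{O(1)}$ that may change from line to line. First consider one response $U$, with weights $\pi_k\ge\pmin$ and experts $\beta_k$ at pairwise distances at least $3\gamma/4$. We estimate every $\beta_k$ to accuracy $\Gamma\sqrt{d/n}$, with probability at least $0.96$. Each smallness condition below follows from $n\ge d(\Lambda/\pmin)^C$ with $C$ large.

\emph{Step 1: reduce the dimension.} Gaussian integration by parts gives
\[
S:=-\E\Big[\cos\Big(\frac U{4\sigma}\Big)(XX^\top-I)\Big]=\sum_k\pi_k\frac{\E[\cos(U/(4\sigma))\mid k]}{16\sigma^2}\,\beta_k\beta_k^\top .
\]
Each conditional expectation is at least $3/4$, since $\E[U^2|k]\le8\sigma^2$. For a unit vector $u$, the variable $\cos(U/(4\sigma))((u^\top X)^2-1)$ is subexponential with an absolute constant. Apply Bernstein's inequality on a $1/4$-net of the sphere of size at most $9^d$. On one batch, the empirical version of $S$ then has operator-norm error $O(\sqrt{rd/n})$ with probability at least $0.99$.

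Let the rows of $V$ be its top $\min\{K,d\}$ eigenvectors. By \eqref{eq:pca}, each $\beta_k$ is within $\gamma/8$ of their span. So the points $v_k=V\beta_k$ are $\gamma/2$-separated.

\emph{Step 2: diagonalize.} Draw a standard Gaussian vector $u$ and put $\lambda_k=u^\top v_k$. With probability at least $0.99$, we have $|u|\le100\sqrt K$ and all gaps between the $\lambda_k$ are at least $\gamma/(1000K^2)$. Build $f$. On a further batch, estimate $M=\cL(ff^\top)$ and $M'=\cL((u^\top v)ff^\top)$. Work on the moment event.

Let $\Phi$ have columns $f(v_k)$, and let $N$ have rows $c(\ell_k)^\top$. By Lemmas \ref{lem:interp} and \ref{lem:features}, the entries of $N\Phi-I$ are at most $W\sqrt{2r\eta/\pmin}\le1/(2K)$ in absolute value, and $\|N\|_{\rm op}\le\sqrt KW$. So the $K$th singular value of $\Phi$ is at least $1/(2\sqrt KW)$. The $K$th eigenvalue of $M=\Phi\operatorname{diag}(\pi)\Phi^\top$ is then at least $\kappa=\pmin/(4KW^2)$.

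Let the rows of $H$ be the top $K$ eigenvectors of the estimate of $M$. Then $M_H=HMH^\top\succeq(\kappa-2\eta)I\succeq\kappa I/2$. The square matrix $O=M_H^{-1/2}H\Phi\operatorname{diag}(\sqrt\pi)$ is orthogonal, and
\[
M_H^{-1/2}HM'H^\top M_H^{-1/2}=O\operatorname{diag}(\lambda)O^\top .
\]
If $o_k$ is the $k$th column of $O$, the polynomial $\omega_k=o_k^\top M_H^{-1/2}Hf$ satisfies $\omega_k(v_j)=\mathbf 1\{j=k\}/\sqrt{\pi_k}$.

Compute $\hat\omega_k$ in the same way from the estimates of $M$ and $M'$, using the same $H$. The inverse square root is $\Gamma$-Lipschitz on matrices $\succeq\kappa I/2$, so the displayed matrix changes by at most $\Gamma\eta$. Its eigenvalue gaps are at least $1/\Gamma$. By the Davis--Kahan bound, each unit eigenvector moves, up to sign, by at most a constant times the perturbation divided by the gap. Thus $\|\hat\omega_k-\omega_k\|\le\Gamma\eta$ up to signs and relabeling, and $\|\hat\omega_k\|\le\Gamma$.

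\emph{Step 3: return to $\R^d$.} On the last batch use \eqref{eq:Lhat} with the identity in place of $V$. Apply it to $\beta\mapsto\hat\omega_k(V\beta)$ and to the $d$ coordinates of $\beta\mapsto\hat\omega_k(V\beta)\beta$. Each of these polynomials has degree at most $r+1$ and norm at most $\Gamma$. Up to a common sign, the means are within $\Gamma\eta$ of $\sqrt{\pi_k}$ and $\sqrt{\pi_k}\beta_k$. By Lemma \ref{lem:moments} and Markov's inequality, all sampling errors have Euclidean norm at most $\Gamma\sqrt{d/n}$ with probability at least $0.99$. The ratio of the two estimates is therefore within $\Gamma\sqrt{d/n}$ of $\beta_k$.

\emph{Step 4: pair the weak and strong experts.} Put $t=\gamma/16$. Run Steps 1--3 for $U=Y'$ and for $U=(1-t)Y'+tY$. Assumption \ref{ass:margin} gives $|a_j-a_k|\ge\gamma$. The experts of the second response are $a'_k=a_k+t(\theta_k-a_k)$. They lie in the unit ball and within $\gamma/8$ of $a_k$, so they are $3\gamma/4$-separated. The noise bound is preserved by convexity.

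Both runs succeed with probability at least $0.92$, with errors at most $\Gamma\sqrt{d/n}\le\gamma/8$. Then $|\hat a'_k-\hat a_k|\le3\gamma/8$, while $|\hat a'_j-\hat a_k|\ge5\gamma/8$ for $j\ne k$. So nearest neighbors pair the two lists correctly. Set $\hat\theta_k=\hat a_k+(\hat a'_k-\hat a_k)/t$, and project all estimates on the unit ball.

The homogeneous features $f_j(\zeta)$ are evaluated by the recursion that defines them, so no large tensor is formed. Each record costs $\operatorname{poly}(K,d,r)$ operations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
Here $v_k=Vb_k$ and $\pi=\pi^q$.

\emph{Step 1: separation.} For $j\neq k$ we have $|b_k-\hat a_j|-|b_k-\hat a_k|\ge\gamma/2$ and $|b_k-\hat a_j|+|b_k-\hat a_k|\ge|\hat a_j-\hat a_k|$. Hence $h_{kj}(v_k)\le-\gamma/4$. Since $h_{kj}=-h_{jk}$, also $h_{kj}(v_j)\ge\gamma/4$. The affine function $h_{kj}$ has a unit gradient, and its constant term lies in $[-1,1]$. So the $v_k$ are $\gamma/2$-separated, and $1+h_{kj}/2$ is nonnegative on the unit ball and has norm at most $2$.

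Fix $k$, and write $\psi=\psi_k$, $A=A_k$ and $\lambda_i=\psi(v_i)$. Then $\|\psi\|\le K2^r\le W$, and
\[
0\le\lambda_k\le Ke^{-r\gamma/8}\le\tfrac14,\qquad 1\le\lambda_i\le W\quad(i\ne k).
\]

\emph{Step 2: approximate eigenvectors.} Work on the moment event. With $M=\cL(ff^\top)$, we have
\begin{equation}\label{eq:sandwich}
M+\eta I\preceq\tilde M\preceq M+3\eta I .
\end{equation}
Take $\ell_i$ from Lemma \ref{lem:interp} and define
\[
c_i=c(\ell_i),\qquad \tilde\ell_i=c_i^\top f,\qquad z_i=\tilde M^{1/2}c_i,\qquad s_i=(\psi-\lambda_i)\tilde\ell_i .
\]
Then $|c_i|\le W$, $\sum_ic_i=e_0$ and $\sum_i\tilde\ell_i\equiv1$. The polynomial $(\psi-\lambda_i)\ell_i$ vanishes at every $v_j$. So Lemma \ref{lem:features} gives
\begin{equation}\label{eq:res1}
\cL(s_i^2)\le W^2\cL\big((\tilde\ell_i-\ell_i)^2\big)\le2rKW^4\eta .
\end{equation}
Next,
\[
(A-\lambda_iI)z_i=\tilde M^{-1/2}\big(\hat\cL(\psi ff^\top)-\lambda_i\tilde M\big)c_i=\tilde M^{-1/2}\big(\cL(s_if)+\xi_i\big),\qquad|\xi_i|\le4W^2\eta .
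\]
For a unit vector $u$, \eqref{eq:sandwich} gives $\cL((u^\top\tilde M^{-1/2}f)^2)\le1$. By Cauchy--Schwarz, $|\tilde M^{-1/2}\cL(s_if)|\le\cL(s_i^2)^{1/2}$. Also $\|\tilde M^{-1/2}\|_{\rm op}\le\eta^{-1/2}$. Therefore
\begin{equation}\label{eq:res2}
|(A-\lambda_iI)z_i|\le(\sqrt{2rK}+4)W^2\sqrt\eta .
\end{equation}

\emph{Step 3: the residuals enter only in pairs.} For all $i,j$ we claim a decomposition
\begin{equation}\label{eq:decomp}
\chi(t)=\alpha_{ij}(t)+(t-\lambda_i)\rho_{ij}(t)(t-\lambda_j)\qquad(t\in\R),
\end{equation}
where $\alpha_{ij}$ is affine with coefficients at most $4/3$ in absolute value, and $|\rho_{ij}|\le16$.

If $\lambda_i$ and $\lambda_j$ lie on the same side of $1/2$, let $\alpha_{ij}$ be the constant $\chi(\lambda_i)$. On that side take $\rho_{ij}=0$. On the other side, both $|t-\lambda_i|$ and $|t-\lambda_j|$ are at least $1/4$, which gives the bound. In the remaining case we may assume $i=k\ne j$. Take $\alpha_{ij}(t)=(\lambda_j-t)/(\lambda_j-\lambda_k)$. Then $(\lambda_j-\lambda_k)\rho_{ij}(t)$ equals $1/(t-\lambda_j)$ for $t\le1/2$ and $1/(t-\lambda_k)$ for $t>1/2$. Since $\lambda_j-\lambda_k\ge3/4$, the claim follows.

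Apply \eqref{eq:decomp} to the symmetric matrix $A$, using \eqref{eq:res2}. Apply it also to the function $\psi$, using \eqref{eq:res1} and Cauchy--Schwarz. This gives
\begin{align*}
z_i^\top\chi(A)z_j&=z_i^\top\alpha_{ij}(A)z_j+O(rKW^4\eta),\\
\cL\big(\tilde\ell_i\tilde\ell_j\chi(\psi)\big)&=\cL\big(\tilde\ell_i\tilde\ell_j\alpha_{ij}(\psi)\big)+O(rKW^4\eta).
\end{align*}
In the affine terms the whitening cancels:
\begin{align*}
z_i^\top z_j&=c_i^\top\tilde Mc_j=\cL(\tilde\ell_i\tilde\ell_j)+O(W^2\eta),\\
z_i^\top Az_j&=c_i^\top\hat\cL(\psi ff^\top)c_j=\cL(\tilde\ell_i\tilde\ell_j\psi)+O(W^2\eta).
\end{align*}
Hence $z_i^\top\chi(A)z_j=\cL(\tilde\ell_i\tilde\ell_j\chi(\psi))+O(rKW^4\eta)$. Sum over $i$ and $j$, using $\sum_iz_i=\tilde M^{1/2}e_0$ and $\sum_i\tilde\ell_i\equiv1$. We obtain
\[
\tilde\pi_k=\cL(\chi(\psi))+O(rK^3W^4\eta)=\pi_k^q+O(rK^3W^4\eta).
\]
Projection on the simplex does not increase the Euclidean error, and passing to the $\ell^1$ norm costs a factor $\sqrt K$.
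\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The error never exceeds $2$. For $C$ large, the bound is therefore trivial unless the sample size conditions of Propositions \ref{prop:source} and \ref{prop:weights} hold. In that case apply the first, and then the second conditionally on the source data. Both succeed with probability at least $0.9$. Since $X$ is isotropic,
\[
\|\hat q-q\|_{2,Q}=\Big|\sum_k\hat\pi_k\hat\theta_k-\sum_k\pi_k^q\theta_k\Big|\le\max_k|\hat\theta_k-\theta_k|+\|\hat\pi-\pi^q\|_1 .
\]
For the running time, the homogeneous parts of $\psi_k$ are obtained from \eqref{eq:psi} by the binomial theorem, and the features are homogeneous. So \eqref{eq:Lhat} costs $\operatorname{poly}(K,d,r)$ operations per record.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Projecting $\hat q$ on the linear functions does not increase its error. So we may treat it as an estimate of the vector $\bar\theta=\sum_k\pi_k^q\theta_k$. We prove a lower bound for each of the two terms; the larger is at least half their sum. All noises are independent $\cN(0,\sigma^2)$.

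\emph{The experts.} Put $D=\lfloor\log K/\log(1/\gamma)\rfloor$ and $m=D\lfloor1/(50\gamma)\rfloor$. Then
\[
1\le D\le d,\qquad m\ge\frac{\log K}{200\gamma\log(1/\gamma)},\qquad \binom{D+m}D\le\big(e(1+m/D)\big)^D<(8\gamma)^{-D}.
\]
By comparing volumes, a maximal $2\gamma$-separated subset of the ball of radius $1/4$ in $\R^D$ has at least $(8\gamma)^{-D}$ points. Choose $K_0=\binom{D+m}D+1\le\gamma^{-D}\le K$ of them, and view them in $\R^d$. The same volume bound in $\R^d$, with $(8\gamma)^{-d}\ge K$, extends them to $2\gamma$-separated points $b_1,\dots,b_K$ of norm at most $1/4$. Let $e_1$ be a unit vector and set $a_k=b_k+\gamma e_1/2$. Assumption \ref{ass:margin} holds. Take $\pi_1^p=\pmin$, and share the remaining source weight equally.

\emph{The weak term.} The first $K_0$ points outnumber the monomials of degree at most $m$ in $D$ variables. So there is a nonzero $u\in\R^K$ with $\sum_ku_kb_k^{\otimes j}=0$ for $0\le j\le m$. After scaling, its positive and negative parts $\mu^+$ and $\mu^-$ are probability vectors. Set $\theta_k=\operatorname{sign}(u_k)e_1$. This fixes the source distribution.

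Let $Q'_\pm$ be the law of a weak target record under the weights $\mu^\pm$. With respect to $\cN(0,I_d)\otimes\cN(0,\sigma^2)$, a record from the expert $b$ has density
\[
\sum_{j\ge0}\frac{(b^\top x/\sigma)^j\,\mathrm{He}_j(y'/\sigma)}{j!},
\]
where $\mathrm{He}_j$ is the monic Hermite polynomial. For $|b|\le1/4$, the $j$th term has $L^2$ norm
\[
(|b|/\sigma)^j\sqrt{(2j-1)!!/j!}\le(\sqrt2|b|/\sigma)^j\le(2\sigma)^{-j}.
\]
The terms with $j\le m$ cancel in $Q'_+-Q'_-$. Hence $\mathrm{TV}(Q'_+,Q'_-)\le\sum_{j>m}(2\sigma)^{-j}\le(2\sigma)^{-m}$.

For $t\in[0,1]$ take $\pi^q=\frac{1+t}2\mu^++\frac{1-t}2\mu^-$, so that $\bar\theta=te_1$. The corresponding weak law $Q'_t$ satisfies
\[
\mathrm{KL}(Q'_t\|Q'_0)\le\int\frac{(dQ'_t-dQ'_0)^2}{dQ'_0}=\frac{t^2}2\int\frac{(dQ'_+-dQ'_-)^2}{dQ'_++dQ'_-}\le t^2(2\sigma)^{-m}.
\]
Choose $t=\min\{1,(2\sigma)^{m/2}/\sqrt{2n_{Q'}}\}$. By Pinsker's inequality, the laws of the full data at $0$ and at $t$ are within $1/2$ in total variation. So on one of the two instances the error is at least $t/2$ with probability at least $1/4$. Finally, $(2\sigma)^{m/2}\ge K^{\log(2\sigma)/(400\gamma\log(1/\gamma))}$.

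\emph{The source term.} Put all the target weight on concept $1$. Set $\theta_k=0$ for $k>1$, and $\theta_1=s\tau$, where
\[
\tau\in\{\pm1\}^d,\qquad s=\min\Big\{d^{-1/2},\ \frac\sigma{10\sqrt{\pmin n_P}}\Big\}.
\]
The weak target law does not depend on $\tau$. Even if the concepts are revealed, flipping one sign of $\tau$ changes the law of the data by a KL divergence of $2n_P\pmin s^2/\sigma^2\le1/50$. The change in total variation is thus at most $1/10$.

For uniform $\tau$, any estimate therefore has at least $0.45d$ wrong signs on average. It has at least $d/4$ wrong signs with probability at least $(0.45-0.25)/0.75>1/4$. On that event its error is at least $s\sqrt d/2$. The same probability bound then holds for some fixed $\tau$.
\end{proof}

\end{document}
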